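\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large A short proof of the error bound for the nonlinear
integral-derivative observer at a fixed perturbation parameter}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} In this paper, the main theorem of Wang and Shirinzadeh on
their integral-derivative observer is proved with one quadratic form and one
change of variables. The proof covers every order and every fixed
perturbation parameter $\varepsilon\in(0,1)$, under the conditions of the
original argument: Hurwitz gains, exponents close enough to one, and bounded
integrals and derivatives of the signal. It needs no theory of finite-time
stability, and it also covers arbitrary initial states and bounded noise. The
constants depend on $\varepsilon$. An example shows that this is unavoidable:
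the theorem is false if its error constant is read as independent of
$\varepsilon$. A second example shows that the restriction on the exponents
cannot be dropped at order three.

\bigskip

\textbf{1. Introduction}

Navigation and PID control call for both the integrals and the derivatives of
a measured signal $a(t)$. Write $[u]^{\beta}=|u|^{\beta}\mathrm{sign}(u)$. In
\cite{WS}, Wang and Shirinzadeh proposed to estimate these quantities together
by the observer
\begin{equation}
\begin{aligned}
\dot x_i&=x_{i+1},\quad i=1,\dots,n-1,\\
\varepsilon^{n+1}\dot x_n&=-\sum_{i=1,\,i\neq p}^{n}k_i[\varepsilon^ix_i]^{\alpha_i}
-k_p[x_p-a(t)]^{\alpha_p},
\end{aligned}\label{obs}
\end{equation}
where $2\le p\le n$, $0<\varepsilon<1$ and $k_i>0$. The state $x_i$ has a
target $a_i$, which is an iterated integral of $a$ for $i<p$, the signal for
$i=p$, and a derivative for $i>p$. Theorem 1 of \cite{WS} asserts that, after
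a finite time and for some positive constant $L$,
\begin{equation}
|x_i(t)-a_i(t)|\le L\varepsilon^{\alpha_1\gamma-i},\quad i=1,\dots,n.\label{claim}
\end{equation}
There $\gamma=(1-\theta)/\theta$ with $0<\theta<\alpha_1/(\alpha_1+n+1)$,
which means $\alpha_1\gamma>n+1$.

The argument in \cite{WS} rests on two results of Bhat and Bernstein. In
\cite[Proposition 8.1]{BB05}, an ellipsoid that is strictly invariant for a
linear system is shown to remain so for exponents near one. Homogeneity theory
then gives asymptotic stability, and next finite-time stability. In
\cite[Theorem 5.2]{BB00}, small perturbations are treated locally by a
Lipschitz Lyapunov function with a fractional decay law, which has to be
supplied separately. A global estimate can be obtained instead from the
homogeneous converse Lyapunov theorem \cite{Ro} and the input-to-state
stability results of \cite{BPEP}. However, both routes first establish
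stability, then construct a second Lyapunov function, and only then estimate
the perturbation.

In this paper, these stages are replaced by a single invariance argument. The
ellipsoid of the linear system is made to shrink in time, slowly enough that
the perturbed error cannot leave it. The only stability result needed for the
main theorem is that a Hurwitz matrix has a quadratic Lyapunov function.

The ingredients have earlier sources. The continuity argument on an ellipsoid
is from \cite{BB05}; see also \cite[Proposition 1]{HLC}. In \cite{Le},
convergence and accuracy are derived from the contraction of dilated sets. In
\cite{PEP}, dilated ellipsoids define an implicit Lyapunov function. The
closest calculation is in \cite[Section 3]{CUB}, where a time-varying dilation
is used to design prescribed-time feedback, and the diagonal term that it
creates is absorbed as a small perturbation. Estimates such as Lemma 1 below
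are known in homogeneity theory \cite{BPEP,Le}. Our contribution to that lemma
is its direct proof.

Two points in the statement of \cite{WS} need to be made precise.

(i) It does not say on what $L$ may depend. We prove (\ref{claim}) for each
fixed $\varepsilon$, with $L$ depending on $\varepsilon$. In this sense
(\ref{claim}) is an ultimate bound, and does not say that the error vanishes
as $\varepsilon\to0$. The discussion in \cite{WS} suggests the stronger reading
in which $L$ is independent of $\varepsilon$. That reading is false for every
$n$ and $p$ (Proposition 1).

(ii) Its exponents are taken from \cite[Proposition 8.1]{BB05}, where
$\alpha_n$ is close to one in a way that depends on the gains. We keep this
condition. Corollary 1 of \cite{WS} allows every $\alpha_n\in(0,1)$. At fixed
$\varepsilon$ this is correct for $n=2$ (Corollary 1 below), but it fails for
$n=3$, $p=2$ (Proposition 2).

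The remainder is arranged as follows. Section 2 gives the notation and one
lemma, and Section 3 deduces the main theorem. Section 4 treats measurement
noise. Section 5 examines the limits of the estimate, and Section 6 concludes.

\bigskip

\textbf{2. Preliminaries and background}

As in \cite{WS}, let $\alpha_{n+1}=1$, $\alpha_n=\alpha$ and
$\alpha_{i-1}=\alpha_i\alpha_{i+1}/(2\alpha_{i+1}-\alpha_i)$ for
$i=2,\dots,n$. The recursion says that the reciprocals form an arithmetic
progression:
\begin{equation}
r_i:=1/\alpha_i=1+(n+1-i)\nu,\qquad \nu:=1/\alpha-1.\label{weights}
\end{equation}
Thus $0<\alpha_1<\dots<\alpha_n<1$ when $0<\alpha<1$.

A vector $\kappa\in(0,\infty)^n$ is called Hurwitz if the polynomial
$s^n+\kappa_ns^{n-1}+\dots+\kappa_2s+\kappa_1$ is Hurwitz. For
$y\in\mathbb R^n$ and $u\in\mathbb R^{n+1}$, put
\[
F_\alpha(y,u)=\Big(y_2,\dots,y_n,\;
-\sum_{i=1}^n\kappa_i[y_i+u_i]^{\alpha_i}-u_{n+1}\Big)^T.
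\]
This map is jointly continuous in $\alpha\in(0,1]$, $y$ and $u$. Moreover,
$F_1(y,0)=Ay$, where $A$ is the companion matrix of the polynomial.

Solutions are locally absolutely continuous. Since $F_\alpha$ grows at most
linearly, they exist on $[0,\infty)$ for bounded measurable inputs. Uniqueness
is never used.

\medskip

\emph{Lemma 1:} For every Hurwitz $\kappa$ there is $c\in(0,1)$ with the
following property. Let $\alpha\in(1-c,1)$ and $\delta\ge0$, and let $b(\tau)$
be measurable with $|b_i(\tau)|\le\delta^{r_i}$ for $i=1,\dots,n+1$. Then
every solution of $z'=F_\alpha(z,b(\tau))$ satisfies
\begin{equation}
|z_i(T)|\le(\delta/c)^{r_i},\quad i=1,\dots,n,
\qquad\text{for all }T\ge\Gamma(z(0)),\label{lem}
\end{equation}
where $\Gamma(z)=1+(c\nu)^{-1}\max_i(|z_i|/c)^{\nu\alpha_i}$.

\emph{Proof:} Choose a symmetric $P\ge I$ with $A^TP+PA<0$. Let $V(y)=y^TPy$
and $R_\alpha=\mathrm{diag}(r_1,\dots,r_n)$. The inequality
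\begin{equation}
\nabla V(y)\cdot\big(F_\alpha(y,u)+cR_\alpha y\big)<0
\qquad\text{whenever }\tfrac12\le V(y)\le1\label{shell}
\end{equation}
holds at $(\alpha,u,c)=(1,0,0)$. Its left side is continuous and $y$ ranges
over a compact set. Hence we can fix $c\in(0,1)$ so small that (\ref{shell})
holds for all $\alpha\in(1-c,1)$ and $u\in[-c,c]^{n+1}$, and that $V<\frac12$
on $[-c,c]^n$.

We may assume $\delta>0$, since the case $\delta=0$ follows by letting
$\delta\downarrow0$ in (\ref{lem}). Fix $T\ge\Gamma(z(0))$. On $[0,T]$, define
\[
\lambda(\tau)=\big((\delta/c)^\nu+c\nu(T-\tau)\big)^{1/\nu},\qquad
y_i=z_i/\lambda^{r_i},\qquad u_i=b_i/\lambda^{r_i}.
\]
By (\ref{weights}), the $i$th component of $F_\alpha(z,b)$ is
$\lambda^{r_i-\nu}$ times that of $F_\alpha(y,u)$. Also,
$\lambda'/\lambda=-c\lambda^{-\nu}$. Therefore,
\begin{equation}
y'=\lambda^{-\nu}\big(F_\alpha(y,u)+cR_\alpha y\big).\label{scaled}
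\end{equation}
From $\lambda\ge\delta/c$ we get $|u_i|\le c^{r_i}\le c$. From
$\lambda(0)^\nu\ge c\nu T\ge(|z_i(0)|/c)^{\nu\alpha_i}$ we get
$|y_i(0)|\le c$. So $V(y(\tau))$ starts below $\frac12$ and, by (\ref{shell})
and (\ref{scaled}), decreases while it lies in $[\frac12,1]$. It therefore
never reaches $1$. Hence $|y_i(T)|\le1$, which is (\ref{lem}) because
$\lambda(T)=\delta/c$. $\blacksquare$

\bigskip

\textbf{3. Error bound for the integral-derivative observer}

The hypotheses on the signal are those of \cite{WS}.

\emph{Assumption 1:} The signal $a$ is $n-p+1$ times differentiable on
$[0,\infty)$. Put $a_i=a^{(i-p)}$ for $p\le i\le n+1$, and
$a_i(t)=\int_0^ta_{i+1}(s)\,ds$ for $1\le i<p$. There are positive constants
$h_i$ such that $|a_i(t)|\le h_i$ for all $t\ge0$ and all $i\neq p$. (The
constant $h_{n+1}$ is called $L_a$ in \cite{WS}.)

We write
\[
e_i=x_i-a_i,\qquad
\Xi(\varepsilon)=\mathrm{diag}(\varepsilon,\dots,\varepsilon^n),\qquad
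H=\max_{1\le i\le n+1,\ i\neq p}h_i^{\alpha_i}.
\]
From now on, $\kappa_p=k_p/\varepsilon^{p\alpha_p}$, and $\kappa_i=k_i$ for
$i\neq p$.

\medskip

\emph{Theorem 1:} Fix $2\le p\le n$ and $\varepsilon\in(0,1)$. Suppose that
Assumption 1 holds, that $\kappa$ is Hurwitz, and that $\alpha\in(1-c,1)$,
where $c$ is given by Lemma 1 for $\kappa$. Then every solution of
(\ref{obs}), from any initial state, satisfies
\begin{equation}
|e_i(t)|\le\varepsilon^{-i}\big(H\varepsilon^{\alpha_1}/c\big)^{r_i},
\quad i=1,\dots,n,\qquad
\text{for }t\ge\varepsilon\Gamma(\Xi(\varepsilon)e(0)).\label{main}
\end{equation}
Consequently, for every $\gamma>1$, including all values allowed in \cite{WS},
inequality (\ref{claim}) holds at these times with
\begin{equation}
L=\varepsilon^{-\alpha_1\gamma}\max_{1\le j\le n}
\big(H\varepsilon^{\alpha_1}/c\big)^{r_j}.\label{L}
\end{equation}
This constant is independent of time and of the initial state. Both $c$ and
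$L$ depend on $\varepsilon$.

\emph{Proof:} Let $z_i(\tau)=\varepsilon^ie_i(\varepsilon\tau)$. Let $b_p=0$,
and $b_i(\tau)=\varepsilon^ia_i(\varepsilon\tau)$ for the other $i\le n+1$.
Since $\dot a_i=a_{i+1}$, system (\ref{obs}) becomes $z'=F_\alpha(z,b)$, with
$z(0)=\Xi(\varepsilon)e(0)$. Since $i\alpha_i\ge\alpha_1$, we have
$|b_i|^{\alpha_i}\le H\varepsilon^{\alpha_1}$. Lemma 1 with
$\delta=H\varepsilon^{\alpha_1}$ gives (\ref{main}), and (\ref{claim}) follows
from (\ref{L}). $\blacksquare$

\medskip

This completes the proof of the main theorem. The rest of the paper consists
of complements.

\medskip

\emph{Remark 1:} The gain $\kappa_p$ involves $\alpha$, but the hypotheses are
not circular. The left side of (\ref{shell}) is continuous in $\kappa$ too, so
one $c$ serves a neighborhood of a given Hurwitz vector. Thus, if $k$ and
$\varepsilon$ are fixed and $\kappa$ is Hurwitz at $\alpha=1$, Theorem 1
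applies to all $\alpha<1$ sufficiently close to one.

\medskip

The same proof covers every exponent for which the unperturbed system is
stable. In particular, nothing is lost if the interval $(1-c,1)$ is shorter
than one supplied by \cite[Proposition 8.1]{BB05}.

\medskip

\emph{Corollary 1:} Fix $\kappa\in(0,\infty)^n$ and $\alpha\in(0,1)$. Suppose
that the origin of $y'=F_\alpha(y,0)$ is Lyapunov stable and attracts all
solutions. Then the conclusions of Lemma 1 and, under Assumption 1, of
Theorem 1 hold with some $c=c(\kappa,\alpha)\in(0,1)$. For $n=2$, this applies
to all positive gains and all $\alpha\in(0,1)$.

\emph{Proof:} Kurzweil's theorem \cite{Ku} (see also \cite{CLS}) states that a
continuous vector field $f$ with this stability property admits a smooth,
positive definite, radially unbounded $V$ with $\nabla V\cdot f<0$ off the
origin. Take $f=F_\alpha(\cdot,0)$, and scale $V$ so that $V>1$ outside the
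unit ball. Now repeat the proof of Lemma 1 with this $V$, keeping $\alpha$
fixed.

For $n=2$, the energy $\kappa_1|y_1|^{1+\alpha_1}/(1+\alpha_1)+y_2^2/2$ has
derivative $-\kappa_2|y_2|^{1+\alpha_2}$. So the origin is stable, solutions
are bounded, and $y$ and $y'$ are uniformly continuous. By Barbalat's lemma, a
convergent function with uniformly continuous derivative has derivative
tending to zero. Applied to the energy, this gives $y_2\to0$. Applied to
$y_2$, it gives $y_2'\to0$, and hence $y_1\to0$. $\blacksquare$

\bigskip

\textbf{4. Robustness analysis}

Measurement noise enters through the input $b_p$, which was zero above.

\medskip

\emph{Theorem 2:} Under the hypotheses of Theorem 1, let observer (\ref{obs})
be driven by $a(t)+d(t)$, where $d$ is measurable and $|d(t)|\le L_d$. Let the
errors still be measured from the targets $a_i$ of the clean signal. Then the
conclusions of Theorem 1 hold with $H$ replaced by
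$\max\{H,L_d^{\alpha_p}\}$.

\emph{Proof:} In the proof of Theorem 1, take
$b_p(\tau)=-\varepsilon^pd(\varepsilon\tau)$. Then
$|b_p|^{\alpha_p}\le L_d^{\alpha_p}\varepsilon^{\alpha_1}$, and the rest is
unchanged. $\blacksquare$

\medskip

Theorem 2 of \cite{WS} states its bound as $L\delta_{di}^{\gamma}$, with
numbers $\delta_{di}\ge\varepsilon^{\alpha_1-i/\gamma}$. That bound follows,
again with $L$ depending on $\varepsilon$.

\bigskip

\textbf{5. Examples and limits of the estimate}

\emph{1) Dependence of $L$ on $\varepsilon$}

Let $\varphi$ be a smooth function that vanishes near $t=0$ and equals $1$ for
$t\ge1$. The signal $a=\varphi^{(p-1)}$ has $a_i=\varphi^{(i-1)}$, so it
satisfies Assumption 1. For $t\ge1$, we have $a_1=1$ and all other $a_i$
vanish. The next result holds for every initial state, including the exact one
$x(0)=0$.

\medskip

\emph{Proposition 1:} Take this signal, any $2\le p\le n$, and
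$\alpha_1\gamma>n+1$.

(i) Under the hypotheses of Theorem 1 or Corollary 1, $e_1(t)=-1$ for all
large $t$. Hence any $L$ for which (\ref{claim}) eventually holds satisfies
$L\ge\varepsilon^{1-\alpha_1\gamma}>\varepsilon^{-n}$.

(ii) Fix any positive gains $k_i$, any $\alpha\in(0,1)$ and any $L>0$. If
$\varepsilon$ is small enough, no solution of (\ref{obs}) satisfies
(\ref{claim}) for all large $t$.

\emph{Proof:} (i) Since $a(t)=0$ for $t\ge1$, the function
$w(\tau)=\Xi(\varepsilon)x(1+\varepsilon\tau)$ solves $w'=F_\alpha(w,0)$. By
(\ref{lem}) with $\delta=0$, the state $x$ is eventually zero, while $a_1=1$.

(ii) Otherwise $|e_i|\le L\varepsilon^{n+1-i}$ for all large $t$. For small
$\varepsilon$ this gives $x_1\ge\frac12$, $|x_p|\le L\varepsilon$, and
$|\varepsilon^ix_i|\le L\varepsilon$ for $i\ge2$. Therefore,
\[
\varepsilon^{n+1}\dot x_n\le-k_1(\varepsilon/2)^{\alpha_1}
+\sum_{i=2}^nk_i(L\varepsilon)^{\alpha_i}.
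\]
Since $\alpha_i>\alpha_1$ for $i\ge2$, the right side is a negative constant
when $\varepsilon$ is small. Then $x_n\to-\infty$, which contradicts
(\ref{claim}). $\blacksquare$

\medskip

\emph{Remark 2:} The argument in \cite{WS} uses an ultimate bound
$\|z\|\le\mu\delta^\gamma$ for perturbations of size $\delta$, and takes
$\gamma$ arbitrarily large. However, the constant input
$b=(0,\dots,0,-\delta)$ has the equilibrium
$z=((\delta/\kappa_1)^{1/\alpha_1},0,\dots,0)$. So a single $\mu$ can serve
all small perturbations only if $\alpha_1\gamma\le1$.

\bigskip

\emph{2) Restriction on the exponents}

\emph{Proposition 2:} Let $n=3$, $p=2$ and $a\equiv0$. For all
$\alpha,\varepsilon\in(0,1)$, there are positive gains with $\kappa$ Hurwitz
such that every solution of (\ref{obs}) from $x(0)=(0,0,1)$ is unbounded.

This initial state meets the requirement $x_i(0)=a_i(0)$, $i\le p$, of
\cite{WS}.

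\emph{Proof:} We use Chetaev's method on the system
\begin{equation}
y_1'=y_2,\quad y_2'=y_3,\quad
y_3'=-[y_1]^{\alpha_1}-\sigma[y_2]^{\alpha_2}-\sigma[y_3]^{\alpha_3}.\label{bad}
\end{equation}
Define
\[
M=\Big(\sum_{i=1}^3|y_i|^{2r_1/r_i}\Big)^{1/(2r_1)},\quad
Q=\tfrac12y_2^2-y_1y_3,\quad
G=y_1y_2M^{-\nu}+y_2[y_3]^{r_2/r_3}.
\]
These functions are $C^1$ off the origin. Under
$y_i\mapsto\lambda^{r_i}y_i$, they are homogeneous of degrees $1$, $2r_2$ and
$2r_2$, so they extend continuously by zero at the origin.

For $\sigma=0$, we have $Q'=|y_1|^{1+\alpha_1}$. At nonzero points with
$y_1=0$, we also have $G'=y_2^2M^{-\nu}+|y_3|^{1+r_2/r_3}>0$. Thus $Q'$ is
bounded away from zero on the compact set $\{M=1,\ G'\le0\}$. For small
$\eta>0$, the function $W=Q+\eta G$ therefore satisfies $W'>0$ on $\{M=1\}$.
By compactness this remains true for a small $\sigma>0$, which we fix. Since
$W'$ is homogeneous of degree $2r_2-\nu$, it is positive at every $y\neq0$.

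A solution of (\ref{bad}) from $(0,0,y_3)$ with $y_3\neq0$ starts at $W=0$.
Hence $W(y(\tau))\ge W(y(1))>0$ for $\tau\ge1$. If the solution were bounded,
it would stay in a compact set avoiding the origin. There $W$ is bounded and
$W'$ has a positive lower bound, which is impossible.

Finally, for $\rho>0$ choose
\[
k_1=\rho^{1-\alpha_1},\qquad
k_2=\sigma\varepsilon^{2\alpha_2}\rho^{1-\alpha_2},\qquad
k_3=\sigma\rho^{1-\alpha_3}.
\]
Then $y(\tau)=\Xi(\varepsilon)x(\varepsilon\tau)/\rho$ solves (\ref{bad}), so
$x$ is unbounded. Moreover,
$\kappa_2\kappa_3/\kappa_1=\sigma^2\rho^{1+\alpha_1-\alpha_2-\alpha_3}$, and
\[
1+\alpha_1-\alpha_2-\alpha_3
=\frac{2+3\nu}{1+3\nu}-\frac{2+3\nu}{1+3\nu+2\nu^2}>0.
\]
For large $\rho$ we get $\kappa_2\kappa_3>\kappa_1$, which is the Hurwitz
condition. $\blacksquare$

\bigskip

\emph{3) Integral estimation on bounded time intervals}

When $p=n$, the errors do tend to zero with $\varepsilon$ on each bounded time
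interval, provided that the initial state is exact.

\medskip

\emph{Proposition 3:} Let $p=n$, $k_i>0$, $\alpha\in(0,1)$ and $e(0)=0$, and
let Assumption 1 hold. Put
\[
K=h_{n+1}+\sum_{i<n}k_i(1+h_i)^{\alpha_i},\qquad
m=(K\varepsilon^{\alpha_1}/k_n)^{1/\alpha}.
\]
If $T\ge1$ and $mT^{n-1}<1$, then $|e_i(t)|\le mT^{n-i}$ on $[0,T]$ for
$i=1,\dots,n$.

\emph{Proof:} Let $[0,t_*]$ be the longest initial part of $[0,T]$ on which
$|e_i|\le1$ for all $i<n$. There
$\varepsilon^{n+1}\dot e_n=-k_n[e_n]^\alpha+g$, with
$|g|\le K\varepsilon^{\alpha_1}=k_nm^\alpha$. So $|e_n|$ decreases whenever it
exceeds $m$, and hence $|e_n|\le m$. Integration gives $|e_i|\le mT^{n-i}<1$
on $[0,t_*]$. By continuity, $t_*=T$. $\blacksquare$

\bigskip

\textbf{6. Conclusions}

For fixed $\varepsilon$, Hurwitz gains, exponents near one and signals
satisfying Assumption 1, the error bound of \cite{WS} follows from the
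invariance of one shrinking ellipsoid. The same argument gives the settling
time and the bound under noise. The constant $L$ cannot be independent of
$\varepsilon$, and at order three the Hurwitz condition alone does not keep
the error bounded.

\end{document}
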